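# Tight Worst-Case Iteration Bounds for One Pass Late Fusion Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass late fusion multi-view clustering (OP-LFMVC) groups $n$ samples into $k$ clusters from $m$ base partition matrices by a four-step alternate algorithm. The algorithm is known to converge, and each iteration takes time linear in $n$. We determine how many iterations convergence can take. Let $d=m(k(k-1)/2+1)-1$. For fixed $k\ge2$ and $m\ge1$, the algorithm, run until its objective stops increasing, takes $\Theta(n^d)$ iterations in the worst case over base partitions with orthonormal columns. The lower bound holds for any prescribed initial rotations, and in expectation for random ones. With two clusters and $\Theta(n)$ views it becomes $2^{\Omega(n)}$. For $m\ge2$ and prescribed initial rotations, the objective can also stay below an arbitrarily small fraction of its final value for $\Omega(n^d)$ iterations, so early stopping can lose almost all of that value. Our instances have rows of unequal norms.

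## 1. Introduction

Late fusion methods for multi-view clustering compute a base partition from each view and then merge these partitions. Their main attraction is speed. Wang et al. (2019) merge the base partitions into a consensus matrix, which is afterwards discretized by k-means. Liu et al. (2021) remove the second stage: their OP-LFMVC optimizes the labels directly, together with a rotation and a weight for each view.

Liu et al. give two guarantees for this optimization. The objective converges, and one iteration costs $\mathcal O(mnk^2)$ operations. Their experiments usually need fewer than ten iterations. A bound on the number of iterations would turn these facts into a guarantee on the total running time, and we ask how good such a bound can be.

The rotations and weights have

$$d=m\left(\frac{k(k-1)}2+1\right)-1 \tag{1}$$

degrees of freedom. For fixed $k$ and $m$, a counting argument shows that the label step can produce only $\mathcal O(n^d)$ labelings, one of which is globally optimal. We prove that the algorithm, run to convergence, can visit a constant fraction of them. Thus two clusters and two views can require order $n^3$ iterations, and three clusters and two views order $n^7$.

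The construction turns every degree of freedom into one digit of a counter whose base is proportional to $n$. Two variants of it handle early stopping and random initialization.

## 2. Related Work

This section recalls OP-LFMVC and the closest lower bounds for other iterative methods.

### 2.1. One Pass Late Fusion Multi-view Clustering

The input consists of $H_1,\dots,H_m\in\mathbb R^{n\times k}$ with $H_p^\top H_p=I$. OP-LFMVC maximizes

$$\operatorname{Tr}\Big(C^\top Y^\top\sum\nolimits_p\beta_pH_pW_p\Big) \tag{2}$$

over label matrices $Y\in\{0,1\}^{n\times k}$ with one 1 per row, orthogonal matrices $C$ and $W_p$, and nonnegative unit vectors $\beta$. Starting from uniform weights, each iteration maximizes over $Y$, $C$, $\{W_p\}$ and $\beta$, in this order. We break label ties by the smallest index.

Put $Z_p=H_p^\top Y$, and let $\|\cdot\|_*$ be the nuclear norm. At the end of an iteration, $\beta_p\propto\|Z_p\|_*$ and the objective equals

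$$\mathrm{obj}(Y)=\Big(\sum\nolimits_p\|Z_p\|_*^2\Big)^{1/2}. \tag{3}$$

If $Z_p$ is invertible, then $W_pC^\top=Z_p(Z_p^\top Z_p)^{-1/2}$ regardless of $C$. A sample whose rows in the $m$ views are $h=(h_1,\dots,h_m)$ therefore next receives the label $r$ that maximizes

$$\sum\nolimits_p h_p^\top G_pe_r,\qquad G_p=\frac{\|Z_p\|_*}{k}\,Z_p(Z_p^\top Z_p)^{-1/2}. \tag{4}$$

For $m=1$ this is the spectral rotation iteration of Yu & Shi (2003), without their row normalization.

The published algorithm stops when the relative gain is at most $10^{-3}$. By *run to convergence* we mean that this tolerance is set to zero. Later theory for late fusion includes sharper generalization bounds (Du et al., 2025), but we know of no earlier lower bound on the number of iterations.

### 2.2. Lower Bounds for Iterative Methods

For k-means in dimension $D$, counting Voronoi partitions bounds the number of iterations by $n^{\mathcal O(kD)}$ (Inaba et al., 1994). Our upper bound uses the same idea. Har-Peled & Sadri (2005) prove a lower bound of $\Omega(n)$ for two clusters on a line. Arthur & Vassilvitskii (2006) obtain $2^{\Omega(\sqrt n)}$, and Vattani (2011) obtains $2^{\Omega(n)}$ in the plane. The last two constructions let $k$ grow with $n$, so they do not determine the exponent for fixed $k$.

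From those two constructions we borrow the idea of a gadget that repeatedly resets a smaller one. Long transients in symmetric threshold networks go back to Goles & Olivos (1981). The closest result in spirit is due to Amenta & Ziegler (1999), whose deformed products force simplex pivot rules to meet the vertex-counting bound in fixed dimension.

Two things are new here. Our counter spends only one dimension on each digit of base $\Theta(n)$. It can also be realized by label changes in all $d$ directions of the parameter space.

## 3. A Slow Instance for OP-LFMVC

We first show that the algorithm locally behaves like a threshold network. We then build a slow network and convert it into base partitions.

### 3.1. The Proposed Formulation

Give $(\mathbb R^{k\times k})^m$ the Frobenius inner product and write $\mathbf I=(I,\dots,I)$. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional subspace

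$$T=\Big\{(S_p+s_pI)_{p=1}^m:\ S_p^\top=-S_p,\ \sum\nolimits_ps_p=0\Big\}.$$

For $Z=\mathbf I+X$ with $X$ small, expanding Eq. (4) gives

$$G_p=I+\tfrac12(X_p-X_p^\top)+\tfrac1k(\operatorname{Tr}X_p)I+\mathcal O(\|X\|^2).$$

Dividing all the $G_p$ by $1+\sum_p\operatorname{Tr}X_p/(mk)$ does not affect the labels. Hence the label step uses

$$\mathbf I+\Pi X+\mathcal O(\|X\|^2). \tag{5}$$

For $h\in(\mathbb R^k)^m$ and $u\in\mathbb R^k$, define

$$\bar h=\sum\nolimits_ph_p,\qquad [h,u]=\Pi\big((h_pu^\top)_{p=1}^m\big).$$

A vector $a\in T$ is *admissible* if $a=[h,e_j-e_l]$, where $j\ne l$ and both $\bar h_j$ and $\bar h_l$ equal the largest entry of $\bar h$. It describes a sample that is undecided between the labels $j$ and $l$ at $\mathbf I$. Every nonzero multiple of an admissible vector is admissible, because $j$ and $l$ may be exchanged.

A *network* is a finite list of *units* $(a,\theta)$ with $a$ admissible and $\theta\in\mathbb R$. In a *state*, each unit is on or off, and $x$ denotes the sum of the vectors of the units that are on. A *round with input* $w\in T$ updates all units at once: a unit is on afterwards exactly when

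$$\langle a,w+x\rangle>\theta. \tag{6}$$

### 3.2. Alternate Optimization as a Counter

**The directions.** Let $f_1,\dots,f_m$ be an orthonormal basis of $\mathbb R^m$ with $f_m=\mathbf 1/\sqrt m$. For $f\in\mathbb R^m$, let $f\otimes u$ be the tuple whose $p$-th member is $u$ times the $p$-th entry of $f$. We use the following orthogonal basis of $\mathbb R^k$:

$$u_j=e_1+\dots+e_j-je_{j+1}\quad(j<k),\qquad u_k=\mathbf 1.$$

**Lemma 1.** *There is an orthonormal basis $E_1,\dots,E_d$ of $T$, with $E_1$ a positive multiple of $[f_1\otimes\mathbf 1,u_{k-1}]$, such that the following holds. Put $E_{d+1}=0$ and $T_i=\operatorname{span}(E_i,\dots,E_d)$. For each $i\le d$ there is a set $\mathcal A_i\subset T_i$ of at most $3(k-1)$ admissible vectors such that*

1. *$\langle a,a'\rangle>0$ for all $a,a'\in\mathcal A_i$;*
2. *the convex cone generated by $\mathcal A_i$ contains both $E_i\pm c_0E_{i+1}$ for some $c_0>0$.*

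**The counter.** The next lemma provides a network that can be reset in one round and that raises an alarm only after a long run.

**Lemma 2.** *Let $L\ge1$ and $1\le i\le d$ be integers, and let $g\in T$ satisfy $\langle g,E_i\rangle>0$. There are a network, a number $\vartheta$ and an integer $N_i>L^{d-i+1}$ with the following properties. The network has at most $3(k-1)(3L+1)(d-i+1)$ units, all with vectors in $T_i$. It has a distinguished set of top units, each with $\langle a,E_i\rangle>0$, such that*

*(a) from any state, a round with input $0$ turns all top units off;*

*(b) if the top units are off at time $0$ and every round has input $E_i$, then $\langle g,x_t\rangle<\vartheta$ for $0\le t<N_i$, and $\langle g,x_{N_i}\rangle>\vartheta$.*

Both lemmas are proved in the appendix.

**The samples.** Given a network, choose a large $\Gamma$ and then a small $\delta>0$. Constants in $\mathcal O(\delta)$ may depend on everything chosen before $\delta$. The instance has three kinds of samples.

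*Small samples.* A unit $([h,e_j-e_l],\theta)$ becomes a sample whose row in view $p$ is $\delta(h_p+\delta b/m)$, where

$$b_j=-\theta,\qquad b_l=0,\qquad b_r=-\Gamma\quad(r\ne j,l).$$

We call $j$ its on label and $l$ its off label. To reach exactly $n$ samples, we add small samples with $h=0$, off label $k$, $b_k=0$ and all other $b_r=-\Gamma$.

*Large samples.* These are used only in Theorem 2, where $m\ge2$. Given $B>0$, take one sample with rows $h_p+\delta b/m$ for each

$$h=\pm B\,f_q\otimes u_r/\|u_r\|,\qquad q<m,\quad r\le k.$$

They all have $\bar h=0$ and off label $k$. We set $b_k=0$ and the other entries of $b$ to $-\Gamma$, with one exception. The *switch* $h=Bf_1\otimes\mathbf 1/\sqrt k$ has on label 1 and $b_1=-\vartheta$. It represents the unit $(g,\vartheta)$ with $g=[h,e_1-e_k]$.

*Pins.* These $2k$ samples keep $Z$ near $\mathbf I$ and make the columns orthonormal. Let $Z_p^0$ be the contribution of all other samples to $Z_p$ when they are off. The large samples cancel in pairs to leading order, so $Z_p^0=\mathcal O(\delta)$. For each label $r$, add two pins whose rows in view $p$ are

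$$\tfrac12(I-Z_p^0)e_r\pm D_pe_r.$$

If these pins have label $r$ and all other samples are off, then $Z=\mathbf I$ exactly.

To choose $D_p$, note that the Gram matrix of view $p$ is $R_p+2D_pD_p^\top$, where $R_p=\rho I+\mathcal O(\delta)$ does not depend on $D_p$. Here $\rho=\frac12$ without large samples, and $\rho=\frac12+2B^2(1-1/m)$ with them. Set

$$D_p=\Big(\tfrac12\big((\rho+\tfrac18)I-R_p\big)\Big)^{1/2}=\tfrac14I+\mathcal O(\delta).$$

Every view now has Gram matrix $(\rho+\frac18)I$. A common rescaling gives $H_p^\top H_p=I$. It changes neither the labels nor ratios of objective values, so we omit it below.

**Lemma 3.** *Let $\Gamma$ be large enough and then $\delta$ small enough. Consider any labeling in which the pins have their own labels and the large samples are off. Put $x=\sum[h,e_y-e_l]$, summed over the small samples, where $y$ is the current label and $l$ is the off label. Then every $Z_p$ is invertible, and the next label step acts as follows.*

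- *Each pin keeps its label.*
- *A sample representing a unit $(a,\theta)$ takes its on label if $\langle a,x\rangle>\theta$, and its off label if $\langle a,x\rangle<\theta$.*
- *Every other sample takes its off label.*

*In each of these cases the maximizing label is unique.*

*Proof.* We have $Z=\mathbf I+\delta X+\mathcal O(\delta^2)$ with $\Pi X=x$, and $X$ ranges over a finite set independent of $\Gamma$ and $\delta$. In particular each $Z_p$ is invertible. The two pins of label $r$ tend to $\frac34e_r$ and $\frac14e_r$ in every view as $\delta\to0$, so they keep their labels.

By Eq. (5), any other sample gives label $r$ a score equal, up to a positive factor independent of $r$, to

$$\bar h_r+\delta\big(b_r+\langle x,[h,e_r]\rangle\big)+\mathcal O(\delta^2).$$

The off label maximizes $\bar h_r$. For large $\Gamma$ it therefore beats every label with $b_r=-\Gamma$. The score of the on label minus that of the off label is $\delta(\langle a,x\rangle-\theta)+\mathcal O(\delta^2)$. There are finitely many comparisons, so one choice of $\delta$ works for all of them. ∎

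### 3.3. Discussion

**Convergence.** The counter repeatedly undoes its own label changes, although the objective never decreases. This is possible because each digit works at a much smaller scale than the preceding one. One step of a slow digit gains enough to pay for resetting the faster ones.

**Scope.** The matrices $H_p$ are legitimate inputs, since $H_p$ is a matrix of leading eigenvectors of the kernel $H_pH_p^\top$. Their rows are finely tuned and have very different norms. We make no claim for row-normalized or randomly perturbed inputs, and our results are consistent with the fast convergence reported on benchmark data.

## 4. The Theoretical Results

Throughout this section, $k\ge2$, $m\ge1$, $d$ is given by Eq. (1), $n\ge12kd$, and

$$L=\left\lfloor\frac n{12kd}\right\rfloor.$$

**Theorem 1.** *Fix any initial orthogonal matrices $C,W_1,\dots,W_m$. Let $\tau(n,k,m)$ be the largest number of iterations of OP-LFMVC, run to convergence, over all inputs with $H_p^\top H_p=I$. Then*

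$$\left\lfloor\frac n{12kd}\right\rfloor^{d}\le\tau(n,k,m)\le\left(\frac{1400\,k^2n}{d}\right)^{d}. \tag{7}$$

*In particular, $\tau(n,k,m)=\Theta(n^d)$ for fixed $k$ and $m$.*

*Proof of the lower bound.* We may assume that initially $W_pC^\top=I$ for all $p$. Otherwise we replace $H_p$ by $H_pCW_p^\top$, which reproduces the same sequence of labels.

Take the network of Lemma 2 with $i=1$ and $g=E_1$. Absorb the input by replacing each threshold $\theta$ with $\theta-\langle a,E_1\rangle$. Then raise the thresholds slightly, so that no state gives equality in Eq. (6). There are finitely many states, so this can be done without changing the dynamics.

Convert the network into samples. It has at most $12(k-1)dL$ units. The pins and any large samples number at most $2km\le4d$. The total before padding is thus at most $12kdL\le n$.

The initial parameters give the same label step as $Z=\mathbf I$, which is the state with all units off. By Lemma 3 and induction, the labels in iteration $t\le N_1$ encode the state of the network at time $t$. These states are distinct, since a repetition would prevent the alarm from first occurring at time $N_1$. Each label step has a unique maximizer, so each change of labels strictly increases the objective. The run therefore lasts at least $N_1>L^d$ iterations.

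*Proof of the upper bound.* By Eq. (3), all labelings before the last iteration are distinct. Put $Q_p=W_pC^\top$. The point $(\beta,Q_1,\dots,Q_m)$ lies on $S^{m-1}\times O(k)^m$. This is a real variety of dimension $d$, defined by quadratic equations in $v=m(k^2+1)\le5d$ variables. The label step is determined by the signs of $s=n\binom k2$ quadratic polynomials, namely the score differences.

We use the following bound of Basu et al. (2005). On a real variety of dimension $d$ in $\mathbb R^v$ defined by polynomials of degree at most $D$, any $s$ polynomials of degree at most $D$ realize at most

$$\sum_{j=0}^d\binom sj4^jD(2D-1)^{v-1}$$

sign patterns in $\{-,0,+\}^s$. With $D=2$ and $s\ge d$, this is at most $3^{5d}(4es/d)^d\le(1322\,k^2n/d)^d$. Adding one for the last iteration gives Eq. (7). ∎

The bounds are uniform in all three parameters. Taking $k=2$ and $m=\lfloor n/96\rfloor$ gives $2^{\Omega(n)}$ iterations with two clusters. Taking $m=2$ and $k=\lfloor(n/24)^{1/3}\rfloor$ gives $2^{\Omega(n^{2/3})}$ iterations with two views.

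A long run would matter little if its late iterations only refined a nearly final answer. The next theorem shows that almost all of the progress can come after the long run.

**Theorem 2.** *Let $m\ge2$ and $\varepsilon>0$, and fix any initial orthogonal matrices. There are an input with $H_p^\top H_p=I$ and an integer $N>L^d$ such that the objective strictly increases through iteration $N+1$, and*

$$\mathrm{obj}^{(t)}\le\varepsilon\,\mathrm{obj}^{(N+1)}\qquad\text{for all }t\le N.$$

*On this input, the rule with tolerance $10^{-3}$ stops by the second iteration.*

*Proof.* Include the large samples. The vector $g$ of the switch satisfies $\langle g,E_1\rangle>0$, because $\langle e_1-e_k,u_{k-1}\rangle=k>0$. Apply Lemma 2 with this $g$, give the switch the resulting threshold $\vartheta$, and put $N=N_1$.

The preceding proof applies, and by Lemma 2(b) the switch stays off through iteration $N$. During these iterations the objective is $k\sqrt m+\mathcal O(\delta)$. For small $\delta$ the relative gain in the second iteration is therefore below $10^{-3}$.

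In iteration $N+1$ the switch turns on, while the other large samples stay off. Hence

$$Z=\mathbf I+\frac B{\sqrt k}\,f_1\otimes\big(\mathbf 1(e_1-e_k)^\top\big)+\mathcal O(\delta).$$

The triangle inequality in Eq. (3) gives $\mathrm{obj}^{(N+1)}\ge\sqrt2B-k\sqrt m-\mathcal O(\delta)$. Choosing $B$ large at the outset proves the claim. ∎

Finally, the lower bound on the number of iterations does not require knowing the initial rotations.

**Theorem 3.** *Let the initial $C,W_1,\dots,W_m$ be independent and Haar distributed. There is a constant $\pi_{k,m}>0$, independent of $n$, such that on some input with $H_p^\top H_p=I$, the run to convergence takes at least $L^d$ iterations with probability at least $\pi_{k,m}$. For fixed $k$ and $m$, the worst-case expected number of iterations is therefore $\Theta(n^d)$.*

*Proof.* Put $h=f_1\otimes\mathbf 1$, so that $E_1=\lambda\sum_{l<k}[h,e_l-e_k]$ for some $\lambda>0$. Take the network of Lemma 2 with $i=1$ and $g=E_1$. Add $(M-1)\langle a,E_1\rangle$ to each threshold, so that the input $ME_1$ acts as $E_1$ did before.

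We supply this input by $k-1$ extra *starter* units with vectors $[M\lambda h,e_l-e_k]$, $l<k$. Their thresholds are so negative that they turn on for every $x$ in Lemma 3. Remove ties as before and convert the network into samples, without large samples. The starters and pins number fewer than $3k\le6d$, so at most $n$ samples are used before padding.

The matrices $Q_p=W_pC^\top$ are independent and Haar distributed. Consider the open set of tuples $(Q_p)$ for which, in the first label step,

- the sample $(e_r,\dots,e_r)$ strictly prefers label $r$, for every $r$;
- the sample $h$ strictly prefers label $k$.

This set is nonempty. Indeed, the members $(E_1)_p$ are skew-symmetric, $\bar h$ has equal entries, and $\langle E_1,[h,e_l-e_k]\rangle>0$ for $l<k$. So $Q_p=\exp(-\eta(E_1)_p)$ lies in the set for small $\eta>0$. Fix a compact subset with nonempty interior, and let $\pi_{k,m}$ be its probability. It depends only on $k$ and $m$.

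On this subset, for small $\delta$, the first iteration labels the pins correctly and leaves the starters off. Whatever labels the other samples receive, the vector $x$ of Lemma 3 is bounded independently of $M$. If $M$ was chosen large, the second iteration turns all top units off and all starters on. Lemma 2(b) now gives $N_1>L^d$ further changes of the labeling, each of which strictly increases the objective. ∎

## 5. Conclusion

For fixed $k$ and $m$, the convergence guarantee of OP-LFMVC can be sharpened to $\mathcal O(n^d)$ iterations, and no further. In the worst case the algorithm visits a constant fraction of the labelings that an exhaustive search would examine. Random initial rotations do not change the exponent. With at least two views and a prescribed initialization, stopping early can lose all but an arbitrarily small fraction of the final objective. It remains open whether row normalization or random perturbation of the base partitions gives a smaller exponent.

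## Appendix A. Proof of Lemma 1

**The basis.** If $w\perp u$, then $[f_q\otimes w,u]=\frac12f_q\otimes(wu^\top-uw^\top)$. Also, $[f_q\otimes u,u]$ equals $(\|u\|^2/k)\,f_q\otimes I$ for $q<m$ and vanishes for $q=m$.

For $1\le j<k$, let *block $j$* consist of the vectors

$$[f_q\otimes u_r,\,u_j],\qquad 1\le q\le m,\quad j<r\le k,$$

in lexicographic order of $(q,r)$. Append the vectors $[f_q\otimes u_1,u_1]$, $q<m$, to the end of block 1. List the blocks in the order $k-1,\dots,1$. This gives $d$ nonzero orthogonal vectors, and $E_1,\dots,E_d$ are their normalizations.

Let $T_{<j}$ be the span of blocks $1,\dots,j-1$. For $j\ge2$, the formulas above show that

$$[f_q\otimes u_r,u_s]\in T_{<j}\quad\text{whenever }\min(r,s)<j\text{ or }r=s. \tag{8}$$

Fix a listed vector $E=[h,u_j]$ in position $i$, and put $\Delta_l=e_l-e_{j+1}$ for $l\le j$. Then

$$\sum\nolimits_l\Delta_l=u_j,\qquad \Delta_l-u_j/j\in\operatorname{span}(u_1,\dots,u_{j-1}). \tag{9}$$

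The vectors $[h,\Delta_l]$ have positive inner products with one another. For $j=1$ there is only one, and it is nonzero. For $j\ge2$ we have $h=f_q\otimes u_r$ with $u_r\perp\Delta_l$, and the inner products are $\frac12\|u_r\|^2\langle\Delta_l,\Delta_{l'}\rangle>0$.

Every vector chosen below tends to some $[h,\Delta_l]$ as $c\to0$. Property 1 therefore holds for small $c>0$. It remains to check admissibility, membership in $T_i$, and Property 2.

**Case 1: the next vector $E'=[h',u_j]$ is in the same block.** Take

$$\mathcal A_i=\{[h\pm ch',\Delta_l]:\ l\le j\}.$$

By Eqs. (8) and (9), these vectors lie in $\operatorname{span}(E,E')+T_{<j}\subset T_i$. Summing over $l$ gives $E\pm cE'$.

For admissibility, note that $\bar h'$ is either $0$ or $\sqrt m\,u_r$ with $r>j$. Its first $j+1$ entries are thus all maximal. If $\bar h$ has equal entries, then the first $j+1$ entries of $\bar h+c\bar h'$ and of $-\bar h+c\bar h'$ are also maximal. Since admissibility is preserved under negation, this covers both signs.

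Otherwise $h=f_m\otimes u_r$ and $h'=f_m\otimes u_{r+1}$ with $j<r<k$. The first $r$ entries of $u_r\pm cu_{r+1}$ equal $1\pm c$, and the others are at most $kc$. Both signs are therefore admissible for small $c$.

**Case 2: $E$ ends block $j\ge2$.** Here $h=f_m\otimes\mathbf 1$, and the next vector is

$$E'=[f_1\otimes u_j,u_{j-1}]=[h',u_j],\qquad h'=-f_1\otimes u_{j-1}.$$

For each $l\le j$, add a multiple of $f_m\otimes\Delta_l$ to $h'$ to obtain a tuple $z^l$ for which $\bar z^l$ has equal entries at $l$ and $j+1$. Since $[f_m\otimes\Delta_l,\Delta_l]=0$, we have $[z^l,\Delta_l]=[h',\Delta_l]$. Put

$$w^l=\Lambda\,f_m\otimes\Big(e_l+e_{j+1}-\tfrac2{j+1}(e_1+\dots+e_{j+1})\Big).$$

For $\Lambda>0$, the entries of $\bar w^l$ at $l$ and $j+1$ are equal and positive, and the others are nonpositive. Fix $\Lambda$ so large that these two entries are also maximal in $\bar w^l\pm\bar z^l$. Let $\mathcal A_i$ consist of the $3j$ vectors

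$$[h+c(w^l\pm z^l),\Delta_l]\quad\text{and}\quad[h-cw^l,\Delta_l]=-[-h+cw^l,\Delta_l],\qquad l\le j.$$

They are admissible because $\bar h$ has equal entries. Both $w^l$ and $z^l$ belong to $\mathbb R^m\otimes\operatorname{span}(u_1,\dots,u_j)$, so Eqs. (8) and (9) place these vectors in $\operatorname{span}(E)+T_{<j}=T_i$. Adding the vectors of the first kind with one fixed sign to those of the second kind gives $2E\pm cE'$.

**Case 3: $i=d$.** Here $E=[h,e_1-e_2]$ and $\bar h$ has equal entries. Take $\mathcal A_d=\{E\}$. ∎

## Appendix B. Proof of Lemma 2

To *scale* a network by $c>0$, multiply its vectors, its input and $\vartheta$ by $c$, and its unit thresholds by $c^2$. This leaves the sequence of states and the alarm time unchanged.

We use downward induction on $i$. Let $K$ be the convex cone generated by $\mathcal A_i$. Any two nonzero vectors of $K$ have a positive inner product, and $K$ contains $E_i\pm cE_{i+1}$ for $0\le c\le c_0$.

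**The inner network.** Suppose $i<d$. Write $E_i+c_0E_{i+1}$ as a sum of positive multiples of members of $\mathcal A_i$. Some summand $a^*$ has $\langle a^*,E_{i+1}\rangle>0$, and

$$2E_i-a^*=(E_i+c_0E_{i+1}-a^*)+(E_i-c_0E_{i+1})\in K.$$

Apply the induction hypothesis to $i+1$ with $a^*$ in place of $g$, and let $\vartheta'$ be the resulting alarm threshold. Scale that network by a small $c\in(0,c_0]$, and call the result the inner network.

**The top units.** Let $v_1,\dots,v_{3L}$ consist of $L$ repetitions of the triple

$$E_i+cE_{i+1},\qquad a^*,\qquad 3E_i-cE_{i+1}-a^*,$$

and put $v_{3L+1}=\Lambda E_i$ with $\Lambda\ge1$. All of these are nonzero vectors in $K$.

*Stage $s$* is a group of at most $3(k-1)$ top units whose vectors are positive multiples of members of $\mathcal A_i$ and sum to $v_s$. The middle stage of each triple is a single unit with vector $a^*$, called a *gate*. In the base case $i=d$ there is no inner network and there are no gates, and we take $v_1=\dots=v_{3L}=E_d$ with the same last stage.

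Put $P_{-1}=-E_i$, $P_0=0$ and $P_s=v_1+\dots+v_s$. For a number $M$ chosen below, give a unit of stage $s$ with vector $a$ the threshold

$$\theta=\begin{cases}\langle a,\ ME_i+P_{s-1}\rangle+c\vartheta'&\text{if it is a gate},\\[2pt] \langle a,\ ME_i+\tfrac12(P_{s-2}+P_{s-1})\rangle&\text{otherwise.}\end{cases}$$

**One round with input $ME_i$.** Say that the network is at *position $r$* if the top units that are on are exactly those of stages $1,\dots,r$.

For $a\in\mathcal A_i$, the increments $\langle a,P_s-P_{s-1}\rangle$ are positive. By compactness they are bounded away from zero, uniformly in $c\in[0,c_0]$ and $\Lambda\ge1$. The inner network contributes only $\mathcal O(c)$ to $x$, in any state. Hence, for small $c$, a round that starts at position $r$ acts as follows.

- All stages $s\le r$ stay on, and all stages $s\ge r+2$ stay off.
- If stage $r+1$ is not a gate, it turns on.
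- If stage $r+1$ is a gate, it turns on exactly when the sum $x'$ of the inner network satisfies $\langle a^*,x'\rangle>c\vartheta'$, that is, when the inner alarm is raised.

Fix such a $c$.

**The duration of a triple.** The inner units have vectors in $T_{i+1}$, so their input is the projection of $ME_i+P_r$ onto $T_{i+1}$. Each triple sums to $4E_i$. For $0\le\ell<L$, the inner input is therefore $0$ at position $3\ell$ and $cE_{i+1}$ at position $3\ell+1$.

Start at position $3\ell$, with the inner network in any state. One round leads to position $3\ell+1$ and, by the inductive form of (a), turns the inner top units off. By the inductive form of (b), the inner alarm is first raised $N_{i+1}$ rounds later. The next round turns on the gate, and one more leads to position $3\ell+3$.

Consequently, a run that starts at position $0$ first reaches position $3L+1$ at time

$$N_i=L(N_{i+1}+3)+1.$$

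In the base case the same formula holds with $N_{d+1}=0$. Thus $N_i>L^{d-i+1}$.

**The alarm and the reset.** Since $\langle g,E_i\rangle>0$, we can choose $\Lambda$ so large that every value of $\langle g,x\rangle$ at position $3L+1$ exceeds every value at an earlier position, whatever the inner states. Any $\vartheta$ strictly between these two sets of values gives (b) for the input $ME_i$.

Finally, the threshold of a top unit is $M\langle a,E_i\rangle$ plus a term independent of $M$, and $\langle a,E_i\rangle>0$. The possible sums $x$ do not depend on $M$. For large $M$, a round with input $0$ therefore turns every top unit off, which is (a).

Scaling the whole network by $1/M$ turns the input $ME_i$ into $E_i$. We added at most $3(k-1)(3L+1)$ units to the inner network, all with admissible vectors in $T_i$. This completes the induction. ∎
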